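# Local Opacity Verification for Constraint-Defined Secrets of Distributed Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which joint secrets of a distributed discrete event system can be verified by examining a bounded number of components at a time. Shared events are assumed observable, and local states carry labels from a fixed finite set. A global state is secret when its labels violate some constraint, and the constraints use relations from a fixed finite set $\Gamma$. We show that current-state and initial-state opacity are locally verifiable exactly when $\Gamma$ is preserved by an operation that always returns a value occurring at least twice among its arguments. This condition is decidable. We then consider systems whose components share events only within groups of at most $c$ members, for any fixed $c\ge2$, with the local observers given. For these systems, verification takes polynomial time when the condition holds, and is coNP-complete or $\Pi_2^p$-complete for every other $\Gamma$.

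## I. Introduction

A discrete event system (DES) is opaque if an intruder who sees some of its events can never be certain of a designated secret. The secret concerns the present state in current-state opacity (CSO), and the starting state in initial-state opacity (ISO). See [2], [3] for background.

For a parallel composition of local DESs, verifying CSO is EXPSPACE-complete, and it remains PSPACE-complete when all shared events are observable [4]. Compositional abstraction often reduces the cost [5], [6]. Verification through individual components has been studied for secrets of the form "some component is in a local secret state" [7], [8]. Pruekprasert and Cai [1] allow any set of global states as the secret. They give sufficient conditions that use only local observers, and they show that these conditions are not necessary.

The conditions of [1] rely on local states that occur in no secret global state. Many joint secrets, such as "two agents are in the same room", leave no such state. These secrets can also leak collectively. If three agents are each known to be in one of the same two rooms, the secret is revealed, although no pair of agents reveals it. This suggests a question: *for which kinds of joint secrets can every leak be traced to a bounded number of components?*

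We answer it for secrets of the form "some constraint is violated", where the constraints use a fixed finite set $\Gamma$ of relations on a finite set of labels. As in [1], shared events are observable. The following results hold for both CSO and ISO.

1. A bound exists exactly when $\Gamma$ is preserved by an operation that always returns a repeated argument, and this is decidable (Theorem 1). For one symmetric pairwise relation, the condition says that any two rows of the relation are disjoint or nested (Theorem 3).
2. Suppose that events are shared only within groups of at most $c$ components, where $c\ge2$ is fixed, and that the local observers are given. If the condition holds, there is an exact polynomial-time local test. Otherwise verification is coNP-complete or $\Pi_2^p$-complete, and we determine which (Theorems 2 and 4).

In the second setting, therefore, opacity is tractable exactly when it is locally verifiable, unless P = NP.

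Our problem asks whether a set of constraints remains satisfiable for *every* choice of lists of allowed values that an observation can produce. It thus generalizes graph choosability [9] with a fixed palette. Bulatov [10] classified the problem with one given list per variable. Classifications of quantified constraints [11], [12] let an adversary choose values, whereas our intruder chooses lists. The resulting boundary is different: even a majority operation that preserves $\Gamma$ and all lists does not prevent coNP-hardness. We use Bulatov's theorem and a theorem of Barto [13], and credit other techniques where they appear.

Section II describes the model, and Section III states the problems. Section IV characterizes local verifiability. Section V gives the complexity classification and an example, and Section VI concludes.

## II. Distributed Discrete Event Systems

### A. Local Systems and Subsystems

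For $i\in[n]=\{1,\dots,n\}$, a local DES $G_i=(X_i,\Sigma_i,\delta_i,X_{\mathrm{in},i})$ has finite sets of states and events, a partial transition function, and a nonempty set of initial states.

For nonempty $J\subseteq[n]$, the *subsystem* $G_J$ is the parallel composition of the $G_i$ with $i\in J$. Its states are tuples of local states, and its initial states are tuples of local initial states. An event is executed jointly by all members that have it in their event sets. The global DES is $\mathcal G=G_{[n]}$. A *run* is a path that starts in an initial state.

Join $i$ and $j$ whenever $\Sigma_i\cap\Sigma_j\ne\emptyset$. The connected components of this graph are called *clusters*.

### B. Observations and Estimates

The intruder sees the events of a set $\Sigma_{obs}$. The *observation* of a run is its sequence of observable events. We write $\pi_i$ for the projection onto $\Sigma_i$. The following assumption of [1] is in force throughout.

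**Assumption 1.** Every event that belongs to two or more local DESs is observable.

We treat CSO and ISO together. For CSO, the *estimate* $E_J(\omega)$ is the set of last states of the runs of $G_J$ with observation $\omega$. For ISO, it is the set of their first states. We write $E_i$ for $E_{\{i\}}$.

The *observer* of $G_i$ computes these estimates and has at most $2^{|X_i|}$ states. For CSO it is the usual subset automaton. For ISO it is the subset automaton of the reversed DES [3]. The latter reads $\omega$ backwards, and the state it reaches is intersected with $X_{\mathrm{in},i}$.

The next lemma is standard; see [4], [5].

**Lemma 1.** $E_J(\omega)=\prod_{i\in J}E_i(\pi_i(\omega))$.

*Proof.* A run of $G_J$ with observation $\omega$ projects to local runs with observations $\pi_i(\omega)$. Conversely, take one such local run for each $i\in J$. Execute the events of $\omega$ in order, and let each component perform its unobservable events in between. These events are private by Assumption 1, so the result is a run of $G_J$ with the prescribed projections. ∎

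## III. Problem Formulation

### A. Secrets and Opacity

Fix a finite set $D$ of *labels*, with $|D|\ge2$, and a finite set $\Gamma$ of relations on $D$. Each local DES has a labeling $\lambda_i:X_i\to D$, which records, for example, the position of an agent.

An *instance* $\varphi$ on the variables $[n]$ is a finite set of constraints $R(i_1,\dots,i_\rho)$, where $R\in\Gamma$ has arity $\rho$. The indices need not be distinct. A *solution* is a tuple $s\in D^n$ with $(s_{i_1},\dots,s_{i_\rho})\in R$ for every constraint.

**Definition 1 (Secrets).** Given $\varphi$, let $\mathcal S_J$ be the set of states $x$ of $G_J$ for which no solution $s$ satisfies $s_i=\lambda_i(x_i)$ for all $i\in J$. The global secret is $\mathcal S=\mathcal S_{[n]}$.

Thus a global state is secret when its labels violate a constraint. The set $\mathcal S_J$ consists of the subsystem states whose labels already force a violation.

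**Definition 2 (Opacity).** A DES is *opaque* w.r.t. a set of states if none of its nonempty estimates is contained in that set.

This is CSO or ISO, according to the estimates used.

A *list assignment* on $J$ is a family $(L_i)_{i\in J}$ of nonempty subsets of $D$. It is *solvable* if some solution of $\varphi$ has $s_i\in L_i$ for all $i\in J$. It is *feasible* if some observation $\omega$ gives $L_i=\lambda_i(E_i(\pi_i(\omega)))$ for all $i\in J$.

**Lemma 2.**

1. $G_J$ is opaque w.r.t. $\mathcal S_J$ if and only if every feasible list assignment on $J$ is solvable.
2. Restrictions of feasible assignments are feasible. On a union of clusters, the feasible assignments are exactly the combinations of one feasible assignment from each cluster, and each cluster has at least one.

*Proof.* By Lemma 1, the label tuples of a nonempty estimate form the product of a feasible assignment, and every feasible assignment arises in this way. The estimate has a state outside $\mathcal S_J$ exactly when the assignment is solvable.

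To restrict an assignment, project its observation. To combine assignments of different clusters, concatenate their observations, which use disjoint event sets. The empty observation always gives a feasible assignment. ∎

### B. Local Verification Problem

If $J$ is a union of clusters, Lemma 2 shows that opacity of $G_J$ w.r.t. $\mathcal S_J$ is necessary for opacity of $\mathcal G$. We ask when conditions of this form are sufficient.

**Definition 3.** $\Gamma$ is *locally verifiable with bound $h$* if the following holds for all $n$, all labeled local DESs satisfying Assumption 1, and all instances. If $G_J$ is opaque w.r.t. $\mathcal S_J$ whenever $1\le|J|\le h$, then $\mathcal G$ is opaque w.r.t. $\mathcal S$.

**Definition 4.** The input of $\mathrm{OP}(\Gamma,c)$ consists of labeled local DESs satisfying Assumption 1, their observers, and an instance $\varphi$. Every cluster has at most $c$ members. The question is whether $\mathcal G$ is opaque w.r.t. $\mathcal S$.

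Including the observers in the input means that we measure the cost beyond the local work already done in [1].

Our lower bounds use three small systems. Labels never change along their runs, so they behave identically for CSO and ISO.

* A **fixed component** for $L\subseteq D$ has one initial state for each label in $L$, and no events. Its only feasible list is $L$.
* A **choice component** for $a,b\in D$ has two initial states labeled $a$ and $b$. Each has a self-loop on its own private observable event. Its feasible lists are $\{a,b\}$, $\{a\}$ and $\{b\}$.
* A **coupled pair** for $L\subseteq D$ has two components that share observable events $\sigma_1,\sigma_2$. Each has states $D\times\{0,1\}$, labeled by the first coordinate, and initial states $D\times\{0\}$. In component $j$, the event $\sigma_j$ leads from $(a,0)$ to $(a,1)$ for $a\in L$, and the other event does so for all $a\in D$. The feasible assignments are $(D,D)$, $(L,D)$ and $(D,L)$.

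Different copies of these systems use different events.

## IV. Locally Verifiable Secrets

### A. Polymorphisms

An operation $f:D^k\to D$ is a *polymorphism* of $\Gamma$ if applying it coordinatewise to $k$ tuples of any $R\in\Gamma$ gives a tuple of $R$. It then maps any $k$ solutions of an instance to a solution. It is *conservative* if it always returns one of its arguments.

The *indicator instance of order $k$* [14] has variable set $D^k$. For every $R\in\Gamma$ and every matrix whose $k$ rows lie in $R$, it imposes $R$ on the columns. Its solutions are exactly the $k$-ary polymorphisms.

**Definition 5.** An operation is *repeating* if its value always occurs at least twice among its arguments. An *outer chain* is a sequence $d_1,\dots,d_m$ of ternary polymorphisms such that, for all $x,y,z\in D$,

$$d_j(x,y,z)\in\{x,z\}\qquad(1\le j\le m),\tag{1}$$

$$d_1(x,x,z)=x,\qquad d_j(x,z,z)=d_{j+1}(x,x,z)\ \ (j<m),\qquad d_m(x,z,z)=z.\tag{2}$$

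Outer chains are directed Jónsson terms [15], with the usual identity $d_j(x,y,x)=x$ strengthened to (1).

We use two known results. An operation of arity at least three is a *near-unanimity* operation if it returns $x$ whenever all its arguments except at most one equal $x$.

**Fact A (Barto [13]).** Suppose that a finite set of relations on a finite set has ternary polymorphisms $p_0,\dots,p_\ell$ such that

* $p_0(x,y,z)=x$, $p_\ell(x,y,z)=z$, and $p_j(x,y,x)=x$ for all $j$;
* $p_j(x,x,z)=p_{j+1}(x,x,z)$ for even $j<\ell$;
* $p_j(x,z,z)=p_{j+1}(x,z,z)$ for odd $j<\ell$.

Then it has a near-unanimity polymorphism.

Call a two-element subset of $D$ a *rigid pair* if every conservative polymorphism of $\Gamma$ restricts to a projection on it.

**Fact B (Bulatov [10]).** If $\Gamma$ has no rigid pair, then solvability of a given list assignment for a given instance is decidable in polynomial time.

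Fact B is usually stated by requiring a semilattice, majority or affine operation on each pair. By Post's classification of Boolean clones, the two hypotheses are equivalent.

The next lemma applies Fact A after adding to each label a bit that controls its exclusion from a list.

**Lemma 3.** If $\Gamma$ has an outer chain, then it has a repeating polymorphism.

*Proof.* On $A=D\times\{0,1\}$, consider the following finitely many relations:

* each $R\in\Gamma$, imposed on first coordinates;
* equality of first coordinates, and equality of second coordinates;
* the unary relations $U_a=A\setminus\{(a,1)\}$, for $a\in D$.

Because of the two equality relations, every polymorphism is a pair $(f,g)$, where $f$ acts on labels and $g$ acts on bits. Using $x,y,z$ for labels and $u,v,w$ for bits, define ternary operations

$$e_0=(x,\ u\wedge(v\vee w)),\qquad e_j=(d_j(x,y,z),\ u\wedge w),\qquad e_{m+1}=(z,\ w\wedge(u\vee v)),$$

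where $1\le j\le m$.

Whenever one of these operations returns the bit 1, it returns the label of an argument whose bit is 1. For $1\le j\le m$ this follows from (1). Hence all of them preserve every $U_a$, and they are polymorphisms.

By (1) and (2), for all $\xi,\eta,\zeta\in A$ we have $e_j(\xi,\eta,\xi)=\xi$ for every $j$, and

$$e_0(\xi,\xi,\zeta)=\xi,\qquad e_j(\xi,\zeta,\zeta)=e_{j+1}(\xi,\xi,\zeta)\ \ (0\le j\le m),\qquad e_{m+1}(\xi,\zeta,\zeta)=\zeta.$$

Let $p_0$ be the first projection. For $0\le j\le m+1$, put $p_{2j+1}=e_j$ and $p_{2j+2}(\xi,\eta,\zeta)=e_j(\xi,\zeta,\zeta)$. These operations satisfy the hypotheses of Fact A. We obtain a near-unanimity polymorphism $(f,g)$, say of arity $k$. In particular, $f$ is a polymorphism of $\Gamma$.

Suppose that $a=f(x_1,\dots,x_k)$ occurs at most once among the $x_j$. Set $u_j=0$ if $x_j=a$, and $u_j=1$ otherwise. Every $(x_j,u_j)$ lies in $U_a$, and near-unanimity gives $g(u_1,\dots,u_k)=1$. Hence $(a,1)\in U_a$, a contradiction. So $f$ is repeating. ∎

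### B. Links and Switches

In this subsection, suppose that $\Gamma$ has no outer chain. We build instances whose unsolvability depends on arbitrarily many lists. Chaining a relation that witnesses the absence of Jónsson terms is a device from absorption theory [16]. Here we also need each link of the chain to be controlled by a single list.

Enumerate the triples $(x,y,z)\in D^3$ with $y\notin\{x,z\}$ as $\tau_1,\dots,\tau_N$. For $\tau_j=(x,y,z)$, put $O_j=\{x,z\}$.

Let $p,p'$ be conservative binary polymorphisms, and let $0\le t\le N$. Write $p\to_t p'$ if some ternary polymorphism $d$ satisfies

$$d(x,x,z)=p(x,z),\qquad d(x,z,z)=p'(x,z),\qquad d(\tau_j)\in O_j\ \text{ for all } j>t.\tag{3}$$

These relations grow with $t$. They are reflexive, as $d(x,y,z)=p(x,z)$ shows.

Let $\mathrm{pr}_1,\mathrm{pr}_2$ be the binary projections. A path from $\mathrm{pr}_1$ to $\mathrm{pr}_2$ under $\to_0$ would give an outer chain, so there is none. On the other hand, $d(x,y,z)=y$ shows that $\mathrm{pr}_1\to_N\mathrm{pr}_2$. We can therefore fix $t\ge1$ and $r\ge1$, depending only on $\Gamma$, such that

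$$\mathrm{pr}_2\text{ is reachable from }\mathrm{pr}_1\text{ in } r\text{ steps of }\to_t,\text{ but is not reachable under }\to_{t-1}.\tag{4}$$

A *junction* $u$ is a family of variables $u(x,z)$, for $(x,z)\in D^2$, with lists $\{x,z\}$. We *pin* it to $\mathrm{pr}_1$ (*resp.* $\mathrm{pr}_2$) by reducing these lists to $\{x\}$ (*resp.* $\{z\}$).

A *link* from $u$ to $u'$ is a copy of the indicator instance of order 3, attached as follows.

* The variable $(x,x,z)$ is $u(x,z)$. For $x\ne z$, the variable $(x,z,z)$ is $u'(x,z)$.
* The variables $\tau_j$ are new. The list of $\tau_j$ is $D$ for $j<t$, and $O_j$ for $j>t$.
* The variable $\tau_t$ is the *switch*. It is *closed* if its list is $O_t$, and *open* if its list is $D$.

A *series* is a nonempty sequence of links, joined through new intermediate junctions.

**Lemma 4.** Consider a series from $u$ to $u'$, and the solutions that respect its lists.

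1. If all switches are closed, then in every such solution $u'$ is reachable from $u$ under $\to_{t-1}$.
2. For every setting of the switches and each $j\in\{1,2\}$, there is such a solution with $u=u'=\mathrm{pr}_j$.
3. If at least $r$ switches are open, there is such a solution with $u=\mathrm{pr}_1$ and $u'=\mathrm{pr}_2$.

*Proof.* The values of the variables of one link form a ternary polymorphism $d$. Its two junctions carry $d(x,x,z)$ and $d(x,z,z)$. For $x=z$ this holds because both junction lists are $\{x\}$. Hence the junctions carry conservative binary polymorphisms.

By (3), two such polymorphisms $p,p'$ extend over a closed link exactly when $p\to_{t-1}p'$. They extend over an open link exactly when $p\to_t p'$. This gives the first claim, and reflexivity gives the second. For the third, perform the $r$ steps of (4) on $r$ open links, and use reflexivity on all other links. ∎

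### C. Characterization

**Theorem 1.** For a finite set $\Gamma$ of relations on $D$, and for either CSO or ISO, the following are equivalent.

* **(a)** $\Gamma$ is locally verifiable with some bound.
* **(b)** There is $h\ge1$ such that, for every instance, every unsolvable list assignment has an unsolvable restriction to at most $h$ variables.
* **(c)** $\Gamma$ has a repeating polymorphism.
* **(d)** $\Gamma$ has an outer chain.

A repeating polymorphism of arity $k$ gives the bound $h=k-1$ in (a) and (b). The conditions are decidable, and a bound can be computed when one exists.

*Proof.* Lemma 3 shows that (d) implies (c).

*(c) implies (b).* Let $f$ be a repeating polymorphism of arity $k$. Given an unsolvable assignment, take a minimal set $J$ on which its restriction is unsolvable. Suppose that $J$ has distinct members $i_1,\dots,i_k$. By minimality, for each $j$ there is a solution $s^j$ that respects the lists on $J\setminus\{i_j\}$.

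The tuple $f(s^1,\dots,s^k)$ is a solution. At each $i\in J$, at most one argument of $f$ lies outside $L_i$, so every repeated value lies in $L_i$. This solution therefore respects all lists on $J$, a contradiction. Hence $|J|\le k-1$.

*(b) implies (a).* If $\mathcal G$ is not opaque, Lemma 2 gives a feasible unsolvable assignment. By (b), its restriction to some $J$ with $|J|\le h$ is unsolvable, and we may take $J$ nonempty. The restriction is feasible, so $G_J$ is not opaque w.r.t. $\mathcal S_J$.

*(a) implies (d).* Suppose that there is no outer chain, and let $h$ be given. Take a series of $h+r$ closed links. Pin its first junction to $\mathrm{pr}_1$ and its last junction to $\mathrm{pr}_2$. Realize every list by a fixed component.

By Lemma 4(1) and (4), the assignment is unsolvable, so $\mathcal G$ is not opaque. Every $J$ with $|J|\le h$ omits at least $r$ switches. By Lemma 4(3), the restriction to $J$ is solvable, so $G_J$ is opaque w.r.t. $\mathcal S_J$. Hence $h$ is not a bound.

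Finally, (d) is a reachability question in the finite graph $\to_0$, and is therefore decidable. When it holds, a search through increasing arities finds a repeating polymorphism. ∎

**Remark 1.** The sufficient condition in (a) places no bound on cluster sizes. Conversely, when it fails, it already fails for systems with no shared events.

Testing whole clusters makes the condition necessary as well.

**Theorem 2.** Suppose that Assumption 1 holds and that $h$ is as in Theorem 1(b). Then $\mathcal G$ is opaque w.r.t. $\mathcal S$ if and only if $G_J$ is opaque w.r.t. $\mathcal S_J$ for every nonempty union $J$ of at most $h$ clusters.

*Proof.* We apply Lemma 2. A feasible unsolvable assignment on a union of clusters extends to a feasible assignment on $[n]$, which is still unsolvable. Conversely, a feasible unsolvable assignment on $[n]$ remains unsolvable on some set of at most $h$ variables. Its restriction to any nonempty union of clusters containing those variables is feasible and unsolvable. ∎

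For symmetric pairwise constraints, the criterion can be read off the relation. Write $R(a)=\{b:(a,b)\in R\}$.

**Theorem 3.** Let $R$ be a symmetric binary relation on $D$. Then $\{R\}$ is locally verifiable if and only if any two sets $R(a)$ and $R(b)$ are disjoint or nested. In that case, $h=2|D|$ is a bound.

*Proof.* We use Theorem 1(b).

Suppose that there are $e\in R(a)\cap R(b)$, $a'\in R(a)\setminus R(b)$ and $b'\in R(b)\setminus R(a)$. Impose $R$ along a path of variables $v_0,\dots,v_{2\ell}$. Give $v_0$ the list $\{a\}$ and $v_{2\ell}$ the list $\{b\}$. Give the other even variables the list $\{a,b\}$, and the odd variables the list $\{a',b'\}$.

Starting from $v_0$, the values $a,a',a,\dots$ are forced, so the assignment is unsolvable. If the list of any odd variable is dropped, that variable can take the value $e$, and the path can continue with $b,b',\dots,b$. Hence every unsolvable restriction keeps all $\ell$ odd variables, and no bound exists.

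Now suppose that any two rows are disjoint or nested. On labels with nonempty rows, write $a\sim b$ if $R(a)\cap R(b)\ne\emptyset$. To see that this is transitive, let $a\sim e\sim b$, and choose $a'\in R(a)\cap R(e)$ and $b'\in R(b)\cap R(e)$. If $a\not\sim b$, then

$$e\in R(a')\cap R(b'),\qquad a\in R(a')\setminus R(b'),\qquad b\in R(b')\setminus R(a'),$$

contrary to the hypothesis. So $\sim$ is an equivalence relation, and the rows within a class are nested. All neighbors of a class lie in its largest row, and hence in a single class.

Take an unsolvable assignment. We may assume that the instance is connected and has a constraint. In a solution, the class of one variable then determines the classes of all variables. So the solutions induce at most $|D|$ assignments of classes to variables. We exclude each of these with at most two lists.

If some list misses its prescribed class, keep that list. Otherwise, choose from each list a label of the prescribed class with the largest row. This choice violates some constraint $R(i,j)$. By symmetry and nesting, every choice from $L_i$ and $L_j$ in the prescribed classes violates it too. Keep these two lists. The resulting restriction has at most $2|D|$ lists and is unsolvable. ∎

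## V. Complexity of Verifying the Global System

Theorem 1 leaves open whether some other efficient method can succeed where the local test fails. The next theorem rules this out, unless P = NP, as soon as components may share events in pairs.

**Theorem 4.** Fix a finite set $\Gamma$ of relations on $D$ and an integer $c\ge2$. For both CSO and ISO, exactly one of the following cases applies.

1. $\Gamma$ has a repeating polymorphism, and $\mathrm{OP}(\Gamma,c)$ is in P.
2. $\Gamma$ has neither a repeating polymorphism nor a rigid pair, and $\mathrm{OP}(\Gamma,c)$ is coNP-complete.
3. $\Gamma$ has a rigid pair, and $\mathrm{OP}(\Gamma,c)$ is $\Pi_2^p$-complete.

The lower bounds hold for local DESs with at most $2|D|$ states.

*Proof.* A repeating operation is conservative. It is not a projection on any pair, since it never returns an argument that occurs only once. So the three cases are exclusive and exhaustive.

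*Upper bounds.* The feasible assignments of a cluster can be listed in polynomial time by composing at most $c$ observers. By Lemma 2, opacity means that every choice of one such assignment per cluster is solvable. This is a $\Pi_2^p$ condition.

If there is no rigid pair, solvability is in P by Fact B, so the problem is in coNP. In case 1, Theorem 2 lets us consider only $h$ clusters at a time. This gives polynomially many solvability tests, each in P by Fact B.

*Hardness in case 2.* By Theorem 1, there is no outer chain, so the links of Section IV-B are available. The reduction follows the pattern of the one for paths with forbidden pairs [17]. Each conflict is repeated because Lemma 4(3) needs $r$ open switches.

Let $\psi$ be a CNF formula with nonempty clauses $C_1,\dots,C_m$, where $m\ge1$. Two literal occurrences *conflict* if their literals are complementary. We build a system as follows.

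* Create junctions $u_0,\dots,u_m$. Pin $u_0$ to $\mathrm{pr}_1$ and $u_m$ to $\mathrm{pr}_2$.
* For each occurrence $o$ in $C_j$, add a series from $u_{j-1}$ to $u_j$. It has one permanently closed link, and $2r$ further links for each occurrence that conflicts with $o$.
* For each conflicting pair $o,o'$, match the corresponding $2r$ switches of $o$ with those of $o'$. Realize each matched pair by a coupled pair for $O_t$.
* Realize every other variable by a fixed component for its list.

The construction takes polynomial time, and its clusters have at most two members. Its feasible assignments are exactly the switch settings in which no matched pair is closed on both sides.

Suppose that $\psi$ is satisfiable. Fix a satisfying valuation, close all switches of true occurrences, and open the remaining matched switches. This setting is feasible. Each clause contributes a fully closed series, so in any solution respecting the lists, $u_m$ would be reachable from $u_0$ under $\to_{t-1}$. This contradicts (4). Hence $\mathcal G$ is not opaque.

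Suppose that $\psi$ is unsatisfiable, and take any feasible setting. Two conflicting occurrences have at least $2r$ open switches between them, so one of them has at least $r$. Thus the occurrences with fewer than $r$ open switches are pairwise nonconflicting, and can be made true simultaneously. Since $\psi$ is unsatisfiable, some clause $C_j$ contains none of them.

Give $u_0,\dots,u_{j-1}$ the value $\mathrm{pr}_1$, and give $u_j,\dots,u_m$ the value $\mathrm{pr}_2$. Lemma 4(3) extends these values over every series of $C_j$, and Lemma 4(2) extends them over all other series. Every feasible assignment is therefore solvable, and $\mathcal G$ is opaque.

*Hardness in case 3.* Let $\{a,b\}$ be rigid, and read its elements as truth values. We reduce from the $\Pi_2^p$-complete problem of deciding sentences $\forall\bar y\,\exists\bar z\,\psi$, where each clause of $\psi$ has three distinct variables [18].

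For each clause, write its seven satisfying tuples as the rows of a matrix. Its three columns are distinct elements of $\{a,b\}^7$. Take a copy of the indicator instance of order 7, and give each variable the set of its entries as its list. The solutions that respect these lists are the conservative polymorphisms of arity 7.

By rigidity, each such solution maps the three columns to a row of the matrix. Every row is obtained, from a projection. Identifying the columns with the variables of the clause therefore expresses exactly that clause.

Realize each universal variable by a choice component for $a,b$, and each existential variable by a fixed component for $\{a,b\}$. Realize the auxiliary variables by fixed components for their lists. Enlarging lists preserves solvability, so it suffices to consider singleton lists for the universal variables. By Lemma 2, $\mathcal G$ is opaque exactly when the sentence is true. ∎

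**Remark 2.** Some restriction on synchronization is needed in Theorem 4. With unbounded clusters, the intersection problem for deterministic automata [19] makes verification PSPACE-hard already for one unary constraint. Let all automata share an end marker that is enabled in accepting states, and let the constraint be violated after it.

**Remark 3.** The hypothesis $c\ge2$ is used only for the lower bound in case 2, where it cannot be dropped unless P = NP. Let $\Gamma$ consist of the Boolean relation $(x\wedge y)\to z$. Chaining it expresses implications with arbitrarily many premises, so Theorem 1(b) fails. Conjunction preserves it, so it falls under case 2.

For $c=1$, however, only the minimal feasible lists of each component matter. Each component then acts as a constant, an existential variable or a universal variable. Opacity becomes a quantified Horn sentence, which is decidable in polynomial time [20].

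**Example.** Let the labels be positions $1,\dots,q$ on a line, with $q\ge3$, and let the constraints concern designated pairs of agents. Three simple secrets exhibit the three cases of Theorem 4.

1. *Some agent is ahead of an agent that it should follow.* The relation is $x\le y$. Let $f(x_1,\dots,x_{q+1})$ be the least label $a$ such that at least $a+1$ arguments are at most $a$. This operation is monotone. By minimality, at most $a-1$ arguments are smaller than $a$, so it is repeating. Hence $h=q$ is a bound, whatever the number of agents. It is the least bound: the chain $v_1\le\dots\le v_q$ with lists $D\setminus\{i\}$ for $v_i$ is unsolvable, and becomes solvable when any one list is dropped.

2. *Two designated agents are more than one position apart.* The relation is $|x-y|\le1$. The rows of 1 and 3 overlap without being nested, so Theorem 3 excludes local verifiability. The median of three is a conservative majority polymorphism, so there is no rigid pair. Verification is coNP-complete.

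3. *Two designated agents share a position.* The relation is $x\ne y$. Its idempotent polymorphisms are projections [21], so every pair is rigid. Verification is $\Pi_2^p$-complete, in line with the known hardness of choosability [9].

## VI. Conclusions

For secrets given by violations of constraints over a fixed finite set of relations, and with observable shared events, we determined when CSO and ISO can be verified on subsystems of bounded size. The criterion is the existence of a repeating polymorphism, and it is decidable. When the observers are given and clusters have at most $c$ members, for fixed $c\ge2$, the same criterion separates the polynomial cases from the coNP-complete and $\Pi_2^p$-complete ones.

For systems with no shared events, the characterization of local verifiability still holds, but we leave the full complexity classification open. We also leave open the best general bound $h$ in terms of $|D|$ and the arities in $\Gamma$.
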